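\documentclass{article}
\usepackage{a4,amssymb,amsmath}

\def\eins{\mbox{1\hskip-0.24em l}}
\def\T{^{\sf T}}
\def\mT{^{\sf -T}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\MM}{{\mathbb M}}
\newcommand{\KK}{{\mathbb K}}
\newcommand{\CC}{{\cal C}}
\newcommand{\Kq}{{\cal K}}
\newcommand{\LL}{{\cal L}}
\newcommand{\cc}{{\bf c}}
\newcommand{\diag}{\mbox{diag}}
\newcommand{\qed}{\qquad\mbox{$\square$}}

\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]

\begin{document}
\title{A Sharp Grid-Smoothness Threshold for Variable-Stepsize\\
Peer Methods and Their Discrete Adjoints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines on which grids an implicit Peer method can keep both its state order and its adjoint order in a first-discretize-then-optimize approach to optimal control. We treat all methods with positive diagonal weights and finitely many back steps, including the BDF formulas. Let such a method have orders $r,q\ge2$ in all stages for constant stepsizes, and let $\nu$ be the order of the sum of its stage equations. We prove that a variable-stepsize version with the same stage orders on grids of smoothness $\gamma$ exists if and only if $r+q\le\nu+2+2\lfloor\gamma\rfloor$. Necessity allows any dependence of the coefficients on the grid, provided the original method is used where the grid is locally uniform. Sufficiency is constructive, for stepsize ratios in a fixed neighbourhood of one. For triangular two-step methods with $s$ distinct nodes we obtain the barrier $r+q\le s+2+2\lfloor\gamma\rfloor$, and we prove the nonexistence statement for $s\ge6$ conjectured by Lang and Schmitt. For strongly stable methods we add boundary steps and prove convergence to smooth isolated solutions, with constants that may depend on stiffness. In particular, modified BDF$k$ formulas, $2\le k\le6$, have order $k$ for state, adjoint and control on suitably graded smooth grids.
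\end{abstract}

\section{Introduction}
In a series of papers \cite{LS22a,LS22b,LS23,LS24,LS25}, Lang and Schmitt have developed implicit Peer two-step methods for the control problem
\begin{align}
\mbox{minimize }\ &\CC\big(y(T)\big)\label{ocp1}\\
\mbox{subject to }\ &y'=f(y,u),\quad u(t)\in U_{ad},\quad y(0)=y_0,\label{ocp2}
\end{align}
with a closed convex set $U_{ad}$. A \emph{Peer triplet} combines a standard method for the inner steps with a starting and an end method. Since the problem is discretized first, the adjoint is computed by the transposed scheme. One set of coefficients must therefore be accurate in both directions of time, and this becomes difficult when the stepsize varies. The discrete adjoints of the usual variable-stepsize multistep methods are not consistent \cite{Sandu}, although for BDF they converge weakly \cite{Beigel}.

The variable-stepsize triplets of \cite{LS24} have four stages. They reach the order pair $(3,3)$ for state and adjoint on general grids, and $(4,3)$ on smooth grids with stepsize ratios $1+O(h)$. By counting equations, the authors conjectured that their standard methods with local orders $s-1$ do not exist for $s\ge6$ stages. Their later work provides third-order triplets for large problems \cite{LS25} and stiff stability estimates \cite{LS26}. Behind these constructions stands a general question: \emph{given a method for constant stepsizes, on which grids can a variable-stepsize version of it keep both orders?}

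We answer this question for methods with positive diagonal weights and any finite number of stages and back steps. Let $r,q\ge2$ be the two orders and $\nu$ the order of the summed stage equations. Among all versions that reduce to the given method where the grid is locally uniform, the least possible requirement is that the stepsize function have
\begin{align}\label{beta}
 \beta=\max\Big\{0,\Big\lfloor\frac{r+q-\nu-1}2\Big\rfloor\Big\}
\end{align}
bounded discrete derivatives. General grids correspond to $\beta=0$ and the smooth grids of \cite{LS24} to $\beta=1$. The lower bound comes from a balance law. Accuracy in both directions forces the product of the error constant and $h^\nu$ to be almost conserved along the grid. The upper bound is a construction that applies to every method of the class, for stepsize ratios near one. It does not enlarge the implicit stage systems, but may use more back steps. The same balance law gives a stage barrier for triangular two-step methods and proves the conjecture.

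The closest earlier results are \cite[Lemma 3.1]{LS24}, where the coupling between two steps is shown to be rigid if only one coefficient matrix varies, and \cite[Section 4.1]{LS23}, where the boundary steps are shown to force a Hankel structure and a design bottleneck for $q+r>s+2$ is noted. Our flux generalizes the matrix ${\cal Q}_{q,r}$ of these papers. For summation-by-parts operators with diagonal norm, it is known that half of the order is lost at a boundary \cite{KS,LLN}. Skew-adjoint differences on nonuniform grids are studied in \cite{KMR,HI}, and the forward stability of multistep methods on smooth grids in \cite{SFF}. We know of no earlier result giving the threshold \eqref{beta}.

As in \cite{Hager,LS24}, we assume that the optimality conditions have a solution near which the Hamiltonian $p\T f(y,u)$ has a locally unique minimizer $u(y,p)\in U_{ad}$. With $g(y,p)=f(y,u(y,p))$ and $\phi(y,p)=-\nabla_yf(y,u(y,p))\T p$, these conditions become
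\begin{align}\label{bvp}
 y'=g(y,p),\quad y(0)=y_0,\qquad p'=\phi(y,p),\quad p(T)=\nabla\CC\big(y(T)\big)\T.
\end{align}

Section~\ref{Smeth} introduces the methods and grids. The barriers are proved in Section~\ref{Scons}, and the matching extensions are designed in Section~\ref{Sdesign}. Sections~\ref{Sstab} and \ref{Sconv} treat zero-stability and convergence, and Section~\ref{Ssum} gives a summary.

\section{Implicit Peer methods and their variable-stepsize extensions}\label{Smeth}
For a constant stepsize $h$, a \emph{method} has $s$ stages $Y_{ni}\cong y(t_n+c_ih)$ and reads
\begin{align}\label{base}
 \sum_{l\ge0}M_lY_{n-l}=hKF(Y_n,U_n),\qquad K=\diag(\kappa_i),\quad\kappa_i>0,\quad\sum_{i=1}^s\kappa_i=1,
\end{align}
with finitely many nonzero $M_l\in\R^{s\times s}$ and $F(Y_n,U_n)=(f(Y_{ni},U_{ni}))_{i=1}^s$. Kronecker products with identities are suppressed. It is a \emph{two-step method} if only $M_0=A$ and $M_1=-B$ occur, and \emph{triangular} if $M_0$ is lower triangular. BDF formulas have $s=1$.

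With $\cc=(c_i)_{i=1}^s$ and componentwise exponentials, the residuals of the forward and adjoint stages for exponential functions are described by
\begin{align*}
 \varepsilon_i(z)=e^{-zc_i}\sum_l\big(M_l\,e^{z(\cc-l\eins)}\big)_i-\kappa_iz,\qquad
 \varepsilon_i^\dagger(z)=e^{zc_i}\sum_l\big(M_l\T e^{-z(\cc+l\eins)}\big)_i-\kappa_iz.
\end{align*}
Both families have the same sum. It does not vanish identically, because $z$ is not a finite combination of exponentials. This defines $\nu$ through
\begin{align}\label{nu}
 \varepsilon(z):=\sum_i\varepsilon_i(z)=\sum_i\varepsilon_i^\dagger(z)=C_\nu z^{\nu+1}+O(z^{\nu+2}),\qquad C_\nu\ne0.
\end{align}
The method has the \emph{order pair} $(r,q)$, $r,q\ge2$, if
\begin{align}\label{pair}
 \varepsilon_i(z)=O(z^r),\quad\varepsilon_i^\dagger(z)=O(z^q)\quad(1\le i\le s),\qquad\nu\ge\max\{r,q\}.
\end{align}
For two-step methods these are the local order and super-convergence conditions of \cite{LS24} at constant stepsize. From now on \eqref{pair} is assumed, $\beta$ is given by \eqref{beta}, and $r_0:=r-\beta$, $q_0:=q-\beta$. Then
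\begin{align}\label{r0q0}
 r_0,q_0\ge2,\qquad r_0+q_0\le\nu+2,\qquad r_0+q_0\ge\nu+1\ \mbox{ if }\beta\ge1.
\end{align}
The method is \emph{strongly stable} if the polynomial $\det(\sum_lM_l\zeta^l)/(1-\zeta)$ has no zero in $|\zeta|\le1$. Stability is not assumed before Section~\ref{Sstab}.

To separate inner from boundary steps, we first use grids $(t_n)_{n\in\mathbb Z}$ with $h_n=t_{n+1}-t_n\le1$. A grid is \emph{admissible} if all ratios $\sigma_n=h_n/h_{n-1}$ lie in $[1/\bar\sigma,\bar\sigma]$. An \emph{extension} of \eqref{base} consists of a number $\bar\sigma>1$, an integer $L\ge1$ and, for every admissible grid, a scheme
\begin{align}\label{ext}
 \sum_{m=n-L}^nM_{nm}Y_m=h_nK_nF(Y_n,U_n)
\end{align}
with diagonal $K_n$ and nodes satisfying $|t_{ni}-t_n|\le Lh_n$. We require only that the nodes and coefficients of step $n$ are those of \eqref{base} whenever $h_{n-L}=\dots=h_{n+L}$. The extension is \emph{regular} if $t_{ni}=t_n+c_ih_n$ and $M_{n,n-l}$, $K_n$ are fixed smooth functions of $\sigma_{n-L+1},\dots,\sigma_{n+L}$. In constructions we enlarge $L$ and decrease $\bar\sigma$ finitely often without comment. In particular, regular extensions then have positive weights.

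For a function $v$ let $v_n=(v(t_{ni}))_{i=1}^s$ and $\Kq_n(v)=h_n\eins\T K_nv_n$. The forward and adjoint defects are
\begin{align}\label{defects}
 \tau_n(v)=\sum_mM_{nm}v_m-h_nK_nv_n',\qquad
 \tau_n^\dagger(w)=\sum_mM_{mn}\T w_m+h_nK_nw_n'.
\end{align}
Let $\Pi_k$ denote the polynomials of degree \emph{less than} $k$. An extension is \emph{exact of orders} $(r_1,q_1)$ if $\tau_n$ vanishes on $\Pi_{r_1}$ and $\tau_n^\dagger$ on $\Pi_{q_1}$, for all $n$ and all admissible grids.

For real $\gamma\ge0$, a family of admissible grids is \emph{$\gamma$-smooth} if, with forward differences $\Delta$,
\begin{align}\label{smooth}
 \Delta^i\log h_n=O\big(h_n^{\min\{i,\gamma\}}\big),\qquad1\le i\le\lceil\gamma\rceil.
\end{align}
For $\gamma=0$ this is no restriction, and $\gamma=1$ means $\sigma_n=1+O(h_n)$. An extension \emph{preserves the order pair} on a family if $\tau_n(v)=O(h_n^r)$ and $\tau_n^\dagger(w)=O(h_n^q)$ there, for all smooth $v,w$ with compact support. This weak definition suffices for the barriers. For our extensions we will also bound the accumulated defects.

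\section{Consistency}\label{Scons}
\subsection{A balance law for the inner grid}
We collect all coefficients that connect the two sides of $t_n$ in the \emph{flux} $Q_n$, and measure its deviation from Hankel form by $J_n$:
\begin{align}\label{flux}
 Q_n(w,v):=-\sum_{l\ge n>m}w_l\T M_{lm}v_m,\qquad J_n(w,v):=Q_n(w,tv)-Q_n(tw,v).
\end{align}
The form $J_n$ does not change if the factor $t$ is replaced by $t-t_n$. We have $Q_{n+1}-Q_n=\sum_mw_n\T M_{nm}v_m-\sum_lw_l\T M_{ln}v_n$, so \eqref{defects} gives
\begin{align}\label{balQ}
 (Q_{n+1}-Q_n)(w,v)=\Kq_n\big((wv)'\big)+w_n\T\tau_n(v)-v_n\T\tau_n^\dagger(w).
\end{align}
The weights enter only through the product $wv$. Hence they cancel in the balance for $J_n$:
\begin{align}\label{balJ}
 (J_{n+1}-J_n)(w,v)=w_n\T\tau_n(tv)-(tw)_n\T\tau_n(v)+v_n\T\tau_n^\dagger(tw)-(tv)_n\T\tau_n^\dagger(w).
\end{align}
To compute the flux on uniform grids, let $\Lambda(z)=z\sum_i\kappa_ie^{c_iz}/(e^z-1)$, and define a linear functional on polynomials by $\lambda(t^k)=\Lambda^{(k)}(0)$. Then
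\begin{align}\label{lambda}
 \lambda(1)=1,\qquad\lambda\big(\chi(\cdot+1)\big)-\lambda(\chi)=\sum_i\kappa_i\chi'(c_i).
\end{align}
\begin{lemma}\label{Lflux}
Apply the method \eqref{base} on a uniform grid with stepsize $h$.
\par\noindent a) For $a<q$, $b<r$ and $a+b\le\nu$,
\begin{align}\label{Quni}
 Q_n\big((t-t_n)^a,(t-t_n)^b\big)=h^{a+b}\big(\lambda(t^{a+b})+\delta_{a+b,\nu}(-1)^aa!\,b!\,C_\nu\big).
\end{align}
b) For $a\le q-2$, $b\le r-2$ and $a+b\le\nu-1$,
\begin{align}\label{Juni}
 J_n(t^a,t^b)=\delta_{a+b,\nu-1}(-1)^aa!\,b!\,(\nu+1)\,C_\nu h^\nu.
\end{align}
\end{lemma}
{\bf Proof:}
a) We may take $h=1$, $n=0$, $t_0=0$. For $w=e^{\xi t}$ and $v=e^{zt}$ we have $Q_1=e^{\xi+z}Q_0$, and \eqref{balQ} becomes
\[ (e^{\xi+z}-1)\,Q_0(w,v)=\sum_ie^{(\xi+z)c_i}\big((\xi+z)\kappa_i+\varepsilon_i(z)-\varepsilon_i^\dagger(-\xi)\big).\]
The quotients $(e^{(\xi+z)c_i}-1)/(e^{\xi+z}-1)$ are analytic at the origin. Modulo analytic multiples of $z^r$ and $\xi^q$ we therefore get
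\[ Q_0(e^{\xi t},e^{zt})\equiv\Lambda(\xi+z)+\frac{\varepsilon(z)-\varepsilon(-\xi)}{e^{\xi+z}-1}.\]
The last quotient is analytic, and its homogeneous part of lowest degree is $C_\nu\sum_{a+b=\nu}(-\xi)^az^b$. Comparing the coefficients of $\xi^az^b$ proves \eqref{Quni}.
\par\noindent
b) For powers of $t-t_n$, subtract two instances of \eqref{Quni} and use $(b+1)+(a+1)=\nu+1$ in the top degree. Replacing $t-t_n$ by $t$ adds only terms of lower total degree, on which $J_n$ vanishes.
\qed
\begin{corol}\label{CHankel}
Let a regular extension be exact of orders $(r_1,q_1)$, where $2\le r_1\le r$, $2\le q_1\le q$ and $r_1+q_1\le\nu+2$. Then $J_n=0$ on $\Pi_{q_1-1}\times\Pi_{r_1-1}$. Moreover, $Q_n(w,v)=\lambda_n(wv)$ on $\Pi_{q_1}\times\Pi_{r_1}$, with functionals on $\Pi_{r_1+q_1-1}$ satisfying $\lambda_n(1)=1$ and $\lambda_n((t-t_n)^k)=O(h_n^k)$.
\end{corol}
{\bf Proof:}
By \eqref{balJ} and \eqref{balQ}, neither $J_n$ on the stated spaces nor $Q_n(1,1)$ depends on $n$. Both involve only finitely many steps, so we may make the grid uniform far from $t_n$ and evaluate them there. Lemma~\ref{Lflux} gives $0$ and $1$. Now $J_n=0$ says that $Q_n(t^a,t^b)$ depends on $a+b$ only. The bound holds because the coefficients are bounded.
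\qed

\subsection{The cost of one stepsize change}
By \eqref{Juni}, $J_n$ has to change when the stepsize changes. By \eqref{balJ}, only defects can change it.
\begin{theorem}\label{Tlower}
Let $\beta\ge1$. Apply any extension on the admissible grid with $t_0=0$, $h_n=h$ for $n<0$, and $h_n=\sigma h$ for $n\ge0$. Let $\bar\tau$ and $\bar\tau^\dagger$ be the maxima over $|n|\le3L$ of $\|\tau_n(t^k)\|_\infty$, $k\le r_0$, and of $\|\tau_n^\dagger(t^k)\|_\infty$, $k\le q_0$. Then
\begin{align}\label{lower}
 \frac{\bar\tau}{h^{r-\beta}}+\frac{\bar\tau^\dagger}{h^{q-\beta}}\ge c\,|\sigma^\nu-1|,
\end{align}
where $c>0$ depends only on the method, $L$ and $\bar\sigma$. Consequently, for $\gamma<\beta$ no extension preserves the order pair on all $\gamma$-smooth families.
\end{theorem}
{\bf Proof:}
Put $b=r_0-1$ and $a=\nu-r_0$. Then $a+b=\nu-1$, and \eqref{r0q0} gives $1\le b\le r-2$ and $0\le a\le q_0-1\le q-2$. Sum \eqref{balJ} with $w=t^a$, $v=t^b$ over $-3L\le n<3L$. At both ends \eqref{Juni} applies, and all nodes in between are $O(h)$. Hence
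\[ a!\,b!\,(\nu+1)\,|C_\nu|\,h^\nu\,|\sigma^\nu-1|\le C\big(h^a\bar\tau+h^b\bar\tau^\dagger\big).\]
Since $\nu-a=r_0$, $\nu-b\le q_0$ and $h\le1$, this proves \eqref{lower}. The grids with $\sigma=1+(\bar\sigma-1)h^\gamma$, $h\to0$, form a $\gamma$-smooth family. If the order pair is preserved on it, \eqref{lower} gives $h^\gamma=O(h^\beta)$, so $\gamma\ge\beta$.
\qed
\begin{remark}\label{Rlower}
a) For the test equations $y'=v'(t)$ and $p'=w'(t)$, the defects result from applying the band matrix $(M_{nm})$ and its transpose to the global errors. If the coefficients are bounded, \eqref{lower} thus also holds for the global stage errors.
\par\noindent
b) The start of the integration acts like a large stepsize change. Take a uniform grid beginning at $t_0=0$, and any starting procedure with diagonal weights that involves a bounded number of stages with nodes $O(h)$. Regard $y_0$ as a stage of step $-1$ with node $0$. Then $J_0(t^a,t^b)=0$, since $b\ge1$. The same proof gives \eqref{lower} with $1$ in place of $|\sigma^\nu-1|$.
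\end{remark}

\subsection{Triangular two-step methods}
For triangular two-step methods, a high order pair limits $\nu$.
\begin{lemma}\label{Ltri}
A triangular two-step method with $s$ distinct nodes and $r+q\ge s+3$ has $\nu\le s$.
\end{lemma}
{\bf Proof:}
Let $h=1$, $t_0=0$. For $v\in\Pi_r$ the forward conditions give
\begin{align}\label{Aform}
 w_0\T Av_0=Q_0(w,v)+\Kq_0(wv').
\end{align}
By assumption there is a $k$ with $\max\{1,s+2-q\}\le k\le\min\{s,r-1\}$. The polynomials $w=\prod_{i>k}(t-c_i)$ and $v=\prod_{i<k}(t-c_i)$ have degrees at most $q-2$ and $r-2$. For each of the pairs $(w,(t-c_k)v)$ and $((t-c_k)w,v)$, the left-hand side of \eqref{Aform} involves only entries of $A$ above the diagonal, and so it vanishes. The difference of the two right-hand sides is
\begin{align}\label{kappa}
 0=J_0(w,v)+\Kq_0(wv)=J_0(w,v)+\kappa_k\prod_{i\ne k}(c_k-c_i).
\end{align}
Thus $J_0(w,v)\ne0$. Since $\deg w+\deg v=s-1$, \eqref{Juni} excludes $\nu>s$.
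\qed
\par
The conjecture following \cite[Lemma 3.2]{LS24} concerns a class in which weights may also be negative or zero. It needs one more argument.
\begin{theorem}\label{Tconj}
Let $s\ge6$. There is no standard method $(A,B(\sigma),K)$ with $s$ distinct real nodes, constant lower triangular $A$, $\eins\T A\eins=1$, and constant real diagonal $K$, that has forward and adjoint local order $s-1$ for $\sigma=1$ and for another ratio $\sigma>0$.
\end{theorem}
{\bf Proof:}
For such a method, \cite[Corollary 3.1]{LS24} states that the rule $\Kq_0(\chi)=\sum_i\kappa_i\chi(c_i)$ integrates polynomials of degree at most $2s-5$ exactly over $[0,1]$, and that
\[ w_0\T Av_0=w(0)v(0)+\int_0^1wv'\,dt=w(0)v(0)+\Kq_0(wv'),\qquad w,v\in\Pi_{s-1}.\]
This is \eqref{Aform} with $J_0=0$. The computation leading to \eqref{kappa} gives $\kappa_k=0$ for $3\le k\le s-2$. So the rule has at most four nodes, and $2s-5\le7$. It remains to exclude $s=6$. In that case $c_1,c_2,c_5,c_6$ carry the four-point Gauss rule, so $c_1\ne0$ and $\kappa_1>0$. Take $w=\prod_{i\ge3}(t-c_i)$ and $v=t(t-c_1)(t-c_2)^2$, both in $\Pi_5$. Triangularity gives the contradiction
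\[ 0=w_0\T Av_0=\Kq_0(wv')=\kappa_1\,w(c_1)\,c_1(c_1-c_2)^2\ne0.\qed\]

\section{Design of order preserving extensions}\label{Sdesign}
We measure the local irregularity of an admissible grid by
\begin{align}\label{theta}
 \vartheta_n:=h_n+\max\big\{|\Delta^i\log h_m|^{1/i}:\ 1\le i\le\beta,\ |m-n|\le L\big\},
\end{align}
where an empty maximum is zero. On $\beta$-smooth families $\vartheta_n=O(h_n)$. Our aim is to obtain
\begin{align}\label{aim}
 \|\tau_n(v)\|_\infty\le Ch_n^{r-\beta}\vartheta_n^\beta,\qquad
 \Big|\sum_{n=n_1}^{n_2}\eins\T\tau_n(v)\Big|\le C\max_{n_1\le n\le n_2}h_n^{r-\beta}\vartheta_n^\beta
\end{align}
for $t_{n_2+1}-t_{n_1}\le T$. Here $C$ may depend on the extension, on $T$, and on bounds for the derivatives of $v$ up to order $r+1$. A reference to \eqref{aim} always includes the same estimates for $\tau_n^\dagger$, with $q$ in place of $r$.

\subsection{Super-convergence}
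For $\beta\le1$, the balance law makes additional super-convergence conditions for $\sigma\ne1$ unnecessary.
\begin{lemma}\label{Lsuper}
If $\beta\le1$, every regular extension that is exact of orders $(r_0,q_0)$ satisfies \eqref{aim}.
\end{lemma}
{\bf Proof:}
For $\beta=1$, a smooth function of the neighbouring ratios that vanishes on uniform grids is $O(\vartheta_n)$. By \eqref{pair}, this applies to $h_n^{-r_0}\tau_n(t^{r_0})$ and to $h_n^{-r}\eins\T\tau_n((t-t_n)^r)$. For both values of $\beta$, Taylor expansion therefore gives the first estimate in \eqref{aim}, and
\[ \eins\T\tau_n(v)=\frac{v^{(r_0)}(t_n)}{r_0!}\,\eins\T\tau_n(t^{r_0})+O\big(h_n^{r_0+1}\vartheta_n^\beta\big).\]
By \eqref{balJ} and exactness, $\eins\T\tau_n(t^{r_0})=j_{n+1}-j_n$ with $j_n=J_n(1,t^{r_0-1})$. Corollary~\ref{CHankel} shows that $j_n=J_n(1,(t-t_n)^{r_0-1})$. This is $O(h_n^{r_0}\vartheta_n^\beta)$, because for $\beta=1$ it vanishes on uniform grids by \eqref{Juni}. Since $\Delta v^{(r_0)}(t_n)=O(h_n)$, summation by parts gives the second estimate. For the adjoint, use $J_n(t^{q_0-1},1)$ in the same way.
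\qed

\subsection{The general construction}
All corrections will act on the first stages only. Their nodes $x_n=t_n+c_1h_n$ are increasing for $\bar\sigma$ near one. Capital letters $V,W$ denote arbitrary sequences of stage vectors, and polynomials are identified with their stage values. The following device is a variant of Boolean sum interpolation \cite{Gordon}.
\begin{lemma}\label{Lglue}
Let $R_n(W,v)$, $v\in\Pi_b$, and $R_n^\dagger(w,V)$, $w\in\Pi_a$, be bilinear forms that involve $W$ and $V$ only in the steps $n,\dots,n+l$. Assume that, with bilinear forms $D_n$,
\begin{align}\label{compat}
 R_n(w,v)-R_n^\dagger(w,v)=D_{n+1}(w,v)-D_n(w,v)\quad\mbox{on }\Pi_a\times\Pi_b.
\end{align}
Let $I_n^-V\in\Pi_b$ interpolate $V$ at $x_{n-b},\dots,x_{n-1}$, let $I_n^+W\in\Pi_a$ interpolate $W$ at $x_{n+l+1},\dots,x_{n+l+a}$, and put
\begin{align}\label{glue}
 E_n(W,V)=R_n(W-I_n^+W,I_n^-V)+R_n^\dagger(I_n^+W,V)-D_n(I_n^+W-I_{n-1}^+W,I_n^-V).
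\end{align}
Then $W\T EV=\sum_nE_n(W,V)$ defines a banded, strictly block lower triangular matrix $E$. For finitely supported $W,V$ and $v\in\Pi_b$, $w\in\Pi_a$, it satisfies
\[ W\T Ev=\sum_nR_n(W,v),\qquad w\T EV=\sum_nR_n^\dagger(w,V).\]
\end{lemma}
{\bf Proof:}
In each term of \eqref{glue}, the values of $W$ come from later steps than those of $V$. For $W=w$ only the middle term remains. For $V=v$, \eqref{compat} gives $E_n(W,v)=R_n(W,v)-D_{n+1}(I_n^+W,v)+D_n(I_{n-1}^+W,v)$, and the last two terms telescope.
\qed
\par
We now split the method into a part with large $\nu$, which can be extended exactly, and simple blocks that carry its error constants.
\begin{theorem}\label{Tmain}
Every method with order pair $(r,q)$ has a regular extension with $M_{nn}=M_0$ and positive weights that is exact of orders $(r_0,q_0)$ and satisfies \eqref{aim}. Hence an extension preserving the order pair on all $\gamma$-smooth families exists if and only if $\gamma\ge\beta$, that is,
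\begin{align}\label{law}
 r+q\le\nu+2+2\lfloor\gamma\rfloor.
\end{align}
\end{theorem}
{\bf Proof:}
The second assertion follows from the first and Theorem~\ref{Tlower}. We prove the first in four steps.
\par\smallskip\noindent
\emph{a) The blocks.} For $j\ge\nu$ put $a=q_0$ and $b=j+2-q_0$. By \eqref{r0q0}, $b\ge r_0$. The scaled divided difference
\[ \LL_n^j(\chi):=h_n^{j+1}\,[x_n,\dots,x_{n+j}]\chi\]
annihilates $(wv)'$ for $w\in\Pi_a$, $v\in\Pi_b$. So Lemma~\ref{Lglue} applies with $R_n(W,v)=\LL_n^j(Wv')$, $R_n^\dagger(w,V)=-\LL_n^j(w'V)$ and $D_n=0$. It yields forms $E_n^j$ with
\begin{align}\label{block}
 E_n^j(W,v)=\LL_n^j(Wv')\quad(v\in\Pi_b),\qquad E_n^j(w,V)=-\LL_n^j(w'V)\quad(w\in\Pi_a).
\end{align}
\emph{Block} $j$ consists of the matrix $E^j$, in the role of $(M_{nm})$, and the nodal weights of $\sum_n\LL_n^j$, in the role of $h_nK_n$. It is exact of orders $(r_0,q_0)$.

If $\deg w+\deg v\le j+1$, one of the identities \eqref{block} applies. In particular,
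\begin{align}\label{total}
 E_n^j(w,v)=\LL_n^j(wv')=\LL_n^j(w'v)=0\qquad\mbox{if }\deg w+\deg v\le j.
\end{align}
On the uniform grid with $h=1$ the weights of the block vanish, since the coefficients of a divided difference sum to zero. There $E_0^j(t^k,t^{j+1-k})$ equals $j+1-k$ for $k\ge a$, and $-k$ for $k<a$. The block therefore contributes to both $\varepsilon_1$ and $\varepsilon_1^\dagger$ the function
\begin{align}\notag
 E_0^j(e^{-zt},e^{zt})&=\frac{z^{j+1}}{j!}\Big(\sum_{k=a}^j(-1)^k\binom jk+\sum_{k=0}^{a-2}(-1)^k\binom jk\Big)+O(z^{j+2})\\
 &=(-1)^a\binom j{a-1}\frac{z^{j+1}}{j!}+O(z^{j+2}).\label{symbol}
\end{align}
The leading coefficient is not zero.
\par\smallskip\noindent
\emph{b) Each block satisfies \eqref{aim}.} Put $\rho_n(W,v)=E_n^j(W,v)-\LL_n^j(Wv')$, and let $W$ be the indicator of the steps $n_1,\dots,n_2$. The sum in \eqref{aim} equals $\sum_n\rho_n(W,v)$. Only first stages have defects, so the case $n_1=n_2$ covers the first estimate, too. In $\rho_n$ we insert the Taylor expansion of $v$ at $x_n$ up to degree $r-1$.

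The remainder contributes $O(h_n^r)$ for the boundedly many $n$ whose stencil meets a jump of $W$. For the other $n\in[n_1,n_2]$ it contributes $O(h_n^{r+1})$, by \eqref{total} and $j\ge r$. Both contributions are within the bound.

The powers $(t-x_n)^i$ with $i<r_0$ contribute nothing. Let $r_0\le i<r$ and $k=r-i\le\beta$. By \eqref{total}, the functional $W\mapsto\rho_n(W,(t-x_n)^i)$ annihilates $\Pi_{k+1}$. It is thus a unique combination of the divided differences of order $k+1$ on consecutive nodes of its stencil. By scaling, the coefficients are $h_n^{i+k+1}=h_n^{r+1}$ times smooth functions of the ratios. The total contribution of the $i$-th powers is therefore
\begin{align}\label{sbp}
 \sum_n\omega_n\,[x_n,\dots,x_{n+k+1}]W=(-1)^k\sum_n\Big(\frac1{d_1}\nabla\frac1{d_2}\cdots\nabla\frac{\omega}{d_{k+1}}\Big)_n\big(W_{n+1,1}-W_{n1}\big).
\end{align}
Here $\nabla$ is the backward difference, $(d_l)_n=x_{n+l}-x_n$, and $\omega_n$ is a finite sum of products of $h_n^{r+1}$, a value $v^{(i)}(x_{n+l})$ and a smooth function of neighbouring ratios. The identity follows from $k$ summations by parts. On its right-hand side only $n=n_1-1$ and $n=n_2$ occur.

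Fix $n\in\{n_1,n_2\}$. Call a bounded sequence \emph{slow} if its $l$-th differences near $n$ are $O(\vartheta_n^l)$ for $1\le l\le k$. A $C^k$ function of finitely many slow sequences is slow. To see this, interpolate the sequences by polynomials at $l+1$ consecutive indices and use the chain rule. The sequence $\log(h_m/h_n)$ is slow by \eqref{theta}. Hence so are the ratios and the sequences $h_n/d_l$ and $\Delta x_m/h_n$. Since $h_n\le\vartheta_n$, also $x_m-x_n$ is slow, and then so is $\omega_m/h_n^{r+1}$. The Leibniz rule now bounds the corresponding term in \eqref{sbp} by
\[ Ch_n^{r+1-(k+1)}\vartheta_n^k\le Ch_n^{r-\beta}\vartheta_n^\beta.\]
For the adjoint, the same proof applies to $E_n^j(w,V)+\LL_n^j(w'V)$, since $j\ge q$ and this form vanishes for $w\in\Pi_{q_0}$.
\par\smallskip\noindent
\emph{c) Splitting.} By \eqref{symbol} we can choose numbers $\alpha_j$ successively for $\nu\le j\le r+q-2$ such that subtracting $\sum_j\alpha_jE^j$ from \eqref{base} leaves a method with $\tilde\varepsilon(z)=O(z^{r+q})$. This auxiliary method has the same $M_0$, $K$ and nodes, and still has the order pair $(r,q)$. Since $\tilde\nu\ge r+q-1$, its number \eqref{beta} is zero.
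\par\smallskip\noindent
\emph{d) Exact extension of the auxiliary method.} First use its coefficients unchanged on the variable grid, with nodes $t_n+c_ih_n$. Mark the resulting quantities by a tilde. Put $\tilde\lambda_n(\chi)=\lambda(\chi(t_n+h_n\cdot))$. Since $\tilde\lambda_n(1)=1$, there is a unique combination $\LL_n$ of point values at $x_n,\dots,x_{n+r+q-3}$ with
\[ (\tilde\Kq_n+\LL_n)(\chi')=\tilde\lambda_{n+1}(\chi)-\tilde\lambda_n(\chi),\qquad\chi\in\Pi_{r+q-1}.\]
For $w\in\Pi_q$ and $v\in\Pi_r$ define
\begin{align*}
 R_n(W,v)&=\LL_n(Wv')-W_n\T\tilde\tau_n(v),\qquad
 R_n^\dagger(w,V)=-\LL_n(w'V)-V_n\T\tilde\tau_n^\dagger(w),\\
 D_n(w,v)&=\tilde\lambda_n(wv)-\tilde Q_n(w,v).
\end{align*}
Condition \eqref{compat} is then exactly the balance \eqref{balQ}. On uniform grids all these forms vanish, by \eqref{lambda}, \eqref{pair} and \eqref{Quni}. We add the matrix $E$ of Lemma~\ref{Lglue} to the coefficients and $\sum_n\LL_n$ to the weights. This cancels the defects on $\Pi_r$ and $\Pi_q$. So we have a regular extension of the auxiliary method that is exact of orders $(r,q)$. By Lemma~\ref{Lsuper}, it satisfies \eqref{aim} even with $h_n^r$ and $h_n^q$ on the right-hand sides.

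Finally we add $\alpha_j$ times block $j$, for all $j$ from step c). The result is a regular extension of \eqref{base} with unchanged diagonal blocks. Defects are linear in the coefficients and weights, so steps a) and b) complete the proof.
\qed

\subsection{Keeping the two-step form}
The general construction uses additional back steps. For the two grid classes of \cite{LS24} they can be avoided, if all three coefficient matrices may vary.
\begin{theorem}\label{Ttwo}
A triangular two-step method with $\beta\le1$, whose nodes are distinct modulo one, has a regular extension in triangular two-step form $(A_n,B_n,K_n)$ that is exact of orders $(r_0,q_0)$ and satisfies \eqref{aim}.
\end{theorem}
{\bf Proof:}
By Lemma~\ref{Ltri} and \eqref{r0q0}, $r_0+q_0\le s+2$. By Lemma~\ref{Lflux}, the flux for $h=1$, $t_0=0$ has the form $Q_0(w,v)=\lambda^*(wv)$ on $\Pi_{q_0}\times\Pi_{r_0}$, with $\lambda^*(1)=1$. Start with $\lambda_n(\chi)=\lambda^*(\chi(t_n+h_n\cdot))$. For $\chi\in\Pi_{r_0+q_0-1}$, $w\in\Pi_{q_0}$ and $v\in\Pi_{r_0}$ we solve in turn
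\begin{align}
 \Kq_n(\chi')&=\lambda_{n+1}(\chi)-\lambda_n(\chi),\label{sysK}\\
 w_n\T A_nv_n&=\lambda_n(wv)+\Kq_n(wv'),\label{sysA}\\
 B_nv_{n-1}&=A_nv_n-h_nK_nv_n',\qquad B_n\T w_n=A_{n-1}\T w_{n-1}+h_{n-1}K_{n-1}w_{n-1}'.\label{sysB}
\end{align}
System \eqref{sysK} is solvable because $\chi'\in\Pi_s$. The two parts of \eqref{sysB} are compatible because both assign the value $\lambda_n(wv)$ to $w_n\T B_nv_{n-1}$.

For \eqref{sysA} we use the Newton bases $w^{[a]}=\prod_{i>s-a}(t-t_{ni})$ and $v^{[b]}=\prod_{i\le b}(t-t_{ni})$, $0\le a,b<s$. Their stage values form nonsingular triangular matrices. Hence $A_n$ is lower triangular exactly if its form vanishes on all pairs with $a+b\ge s$, and the other values are free. So there is no condition if $r_0+q_0<s+2$.

If $r_0+q_0=s+2$, there is one condition, for $w=w^{[q_0-1]}$ and $v=v^{[r_0-1]}$. With $\pi_n(t)=\int_{t_n}^twv'$ and $\hat\pi_n=wv-\pi_n$, it reads
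\[ \lambda_n(\hat\pi_n)+\lambda_{n+1}(\pi_n)=0.\]
The polynomials $\pi_{n-1}'$ and $\hat\pi_n'=w'v$ have degree $s-1$. They are not proportional, since otherwise both would vanish at $s$ distinct nodes. Thus $1,\pi_{n-1},\hat\pi_n$ are linearly independent. Before solving the systems, we can therefore change $\lambda_n(\hat\pi_n)$ to the required value and keep $\lambda_n(1)$ and $\lambda_n(\pi_{n-1})$.

On uniform grids the original coefficients solve all these equations. In the variable $(t-t_n)/h_n$ each linear system has constant rank, so its solution nearest to the original data depends smoothly on the ratios. Exactness is \eqref{sysB}, and Lemma~\ref{Lsuper} gives \eqref{aim}.
\qed
\begin{corol}\label{Cstage}
If a triangular two-step method with $s$ distinct nodes has an extension preserving the order pair $(r,q)$ on all $\gamma$-smooth families, then
\begin{align}\label{stage}
 r+q\le s+2+2\lfloor\gamma\rfloor.
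\end{align}
Conversely, for $2\le r,q\le s$ satisfying \eqref{stage}, such a method and extension exist. The extension can be taken in triangular two-step form if $\gamma<2$, and the method strongly stable if $s\le6$.
\end{corol}
{\bf Proof:}
Either $r+q\le s+2$, or $\nu\le s$ by Lemma~\ref{Ltri} and \eqref{law} applies. For the converse, combine $s$ steps of BDF$s$ of size $h/s$ into one step. This is a triangular two-step method with $c_i=i/s$, $\kappa_i=1/s$ and $\nu=s$. It is strongly stable for $s\le6$ \cite[Section III.3]{HNW}. Now use Theorems~\ref{Tmain} and \ref{Ttwo}.
\qed
\begin{remark}
The standard method of \texttt{AP4o43vs} in \cite{LS24} has $s=4$ and $(r,q)=(4,3)$. Hence $\nu=4$ and $\beta=1$. No extension can free it from the restriction to smooth grids.
\end{remark}

\subsection{Boundary methods}\label{Sbound}
From now on let $r=q$, which can always be arranged by lowering the larger order. Then $r_0=q_0=\min\{r,\lfloor\nu/2\rfloor+1\}$. Take an extension from Theorem~\ref{Tmain} or \ref{Ttwo}, and a grid $0=t_0<\dots<t_{N+1}=T$, $N>2L$, with
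\begin{align}\label{grid}
 1/\bar\sigma\le\sigma_n\le\bar\sigma\quad(2\le n<N),\qquad h_0=\ell h_1,\quad h_N=\ell h_{N-1}.
\end{align}
The factor $\ell$ is fixed and will be chosen large. We continue the inner steps uniformly to the left of $t_1$ and to the right of $t_N$. This auxiliary grid defines the coefficients for $1\le n<N$, the fluxes $Q_1,Q_N$, and the functionals $\lambda_1,\lambda_N$ of Corollary~\ref{CHankel}.

The boundary steps have $r_0$ stages. Their nodes and weights are chosen such that
\begin{align}\label{bquad}
 \Kq_0(\chi')=\lambda_1(\chi)-\chi(0),\qquad\Kq_N(\chi')=\chi(T)-\lambda_N(\chi),\qquad\chi\in\Pi_{2r_0-1}.
\end{align}
After the step is scaled to $[0,1]$, each right-hand side differs from $\int_0^1\chi'\,dt$ by $O(1/\ell)$. The map from $r_0$ nodes and weights to the first $2r_0$ moments has a nonsingular Jacobian at the Gauss rule. For large $\ell$, \eqref{bquad} can therefore be solved within distance $O(1/\ell)$ of that rule, and so with positive weights.

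Let $\hat V_0,\hat V_N\in\Pi_{r_0}$ interpolate the stages $V_0,V_N$. The matrix $\MM$ of the whole triplet is defined by
\begin{align}\notag
 W\T\MM V={}&\hat W_0(0)\hat V_0(0)+\Kq_0(\hat W_0\hat V_0')-Q_1(W,\hat V_0)+\sum_{1\le m\le n<N}W_n\T M_{nm}V_m\\
 &-Q_N(\hat W_N,V)+\hat W_N(T)\hat V_N(T)-\Kq_N(\hat W_N'\hat V_N).\label{global}
\end{align}
It is block lower triangular and banded, with bounded entries. Let $\KK$ be the diagonal matrix of all weights, including the stepsizes, and define ${\bf a}\T W=\hat W_0(0)$ and ${\bf b}\T V=\hat V_N(T)$. The discrete control problem is
\begin{align}\label{docp}
 \mbox{minimize }\CC({\bf b}\T Y)\quad\mbox{subject to}\quad\MM Y={\bf a}\,y_0+\KK F(Y,U),\quad U_{ni}\in U_{ad}.
\end{align}
\begin{lemma}\label{Lbound}
For large $\ell$, the first and last diagonal blocks of $\MM$ have uniformly bounded inverses, and
\begin{align}\label{gexact}
 \MM v={\bf a}\,v(0)+\KK v',\qquad\MM\T w={\bf b}\,w(T)-\KK w',\qquad v,w\in\Pi_{r_0}.
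\end{align}
\end{lemma}
{\bf Proof:}
Both blocks are $O(1/\ell)$ perturbations of the discontinuous Galerkin form $w(0)v(0)+\int_0^1wv'\,dt$. This form is nondegenerate, as testing with $w=tv'$ and $w=1$ shows. The first identity in \eqref{gexact} holds in step $0$ by definition, and in the inner steps by exactness. In step $N$ it follows from $Q_N(w,v)=\lambda_N(wv)$ and \eqref{bquad}, which give
\[ -\lambda_N(wv)+w(T)v(T)-\Kq_N(w'v)=\Kq_N(wv').\]
The second identity follows in the same way from $w(0)v(0)+\Kq_0(wv')-\lambda_1(wv)=-\Kq_0(w'v)$.
\qed

\section{Uniform zero-stability}\label{Sstab}
We number all stages consecutively, and let $\Sigma$ be the lower triangular matrix of ones. Then $\|\Sigma\tau\|_\infty$ is the norm of Spijker \cite{Spijker}, and $H=\max_nh_n$ denotes the largest stepsize. The perturbation argument for ratios near one is in the spirit of \cite{CL}.
\begin{lemma}\label{Lstab}
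For a strongly stable method, $\bar\sigma>1$ can be chosen such that, uniformly for all grids \eqref{grid} and all vectors $\tau$,
\begin{align}
 \|\MM^{-1}\tau\|_\infty&\le C\|\Sigma\tau\|_\infty,&\|\MM\mT\tau\|_\infty&\le C\|\Sigma\T\tau\|_\infty,\label{stab}\\
 \|\MM^{-1}\KK-\Sigma\KK\|_\infty&\le CH,&\|\MM\mT\KK-\Sigma\T\KK\|_\infty&\le CH.\label{rect}
\end{align}
\end{lemma}
{\bf Proof:}
By \eqref{gexact}, $\MM\T\eins={\bf b}$. So the column sums of $\MM$ vanish outside the last step, and $S=\Sigma\MM$ is again banded and block lower triangular. On uniform grids, its inner part is a section of a block Toeplitz matrix with a polynomial symbol $S(\zeta)$. This symbol satisfies $\sum_lM_l\zeta^l=D(\zeta)S(\zeta)$, where $D(\zeta)$ is the symbol of the difference between consecutive stages and $\det D(\zeta)=1-\zeta$. By strong stability, $S(\zeta)^{-1}$ is analytic on the closed unit disc. Its Taylor coefficients are summable, so the sections have uniformly bounded inverses.

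On variable grids the inner part changes by $O(\bar\sigma-1)$ in norm, and a Neumann series applies. By Lemma~\ref{Lbound} and the block triangular form, $\|S^{-1}\|_\infty\le C$. Since $\MM^{-1}=S^{-1}\Sigma$, the first estimate follows.

Now let $Z=\Sigma\KK V$ with $\|V\|_\infty\le1$. Neighbouring entries of $Z$ differ by $O(H)$, and $Z=O(H)$ in step $0$. Outside step $0$ all entries of $S\eins=\Sigma{\bf a}$ equal one. Hence $SZ-Z=O(H)$, and $\MM^{-1}\KK V-Z=S^{-1}(Z-SZ)=O(H)$. The estimates for $\MM\T$ follow by reversing the order of the stages, which does not change the determinant of the symbol.
\qed

\section{Convergence}\label{Sconv}
We call a solution of \eqref{bvp} \emph{isolated} if the linearized homogeneous boundary value problem has only the zero solution. Following Keller \cite{Keller}, we use this hypothesis, so that no smallness condition on $T$ or on the Lipschitz constants is needed. In the steps with $n\le L$ or $n\ge N-L$ we put $\vartheta_n=1$.
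\begin{theorem}\label{Tconv}
Let the method be strongly stable with order pair $(r,r)$, and consider the triplet of Section~\ref{Sbound} with $\bar\sigma$ from Lemma~\ref{Lstab}. Let $(y,p)\in C^{r+1}$ be an isolated solution of \eqref{bvp}, near which $g,\phi,\nabla\CC$ are $C^2$ and $u(y,p)$ is Lipschitz continuous. Then, on every grid \eqref{grid} with sufficiently small $H$, problem \eqref{docp} has a Karush--Kuhn--Tucker point satisfying
\begin{align}\label{error}
 \max_{n,i}\big(\|Y_{ni}-y(t_{ni})\|+\|P_{ni}-p(t_{ni})\|+\|U_{ni}-u(t_{ni})\|\big)\le C\max_nh_n^{r-\beta}\vartheta_n^\beta.
\end{align}
The constant $C$ depends on the problem and the triplet, but not on the grid.
\end{theorem}
{\bf Proof:}
The weights are positive, so $U_{ni}=u(Y_{ni},P_{ni})$ satisfies the discrete optimality condition for the control. Let $G$ and $\Phi$ be the vectors of stage values of $g$ and $\phi$. Since $\MM\eins={\bf a}$ and $\MM\T\eins={\bf b}$, the other conditions read
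\[ \Psi(Y,P):=\begin{pmatrix}Y-\eins\,y_0-\MM^{-1}\KK G(Y,P)\\
 P-\eins\,\nabla\CC({\bf b}\T Y)\T+\MM\mT\KK\Phi(Y,P)\end{pmatrix}=0.\]
Let ${\bf z}=({\bf y},{\bf p})$ be the exact stage values, and let $\eta=O(H^2)$ be the maximum on the right of \eqref{error}. In the boundedly many steps near the ends, the defects are $O(h_n^{r_0})$ by \eqref{gexact}. In the other steps they satisfy \eqref{aim}. Also ${\bf b}\T{\bf y}-y(T)=O(h_N^{r_0})$. Hence \eqref{stab} gives $\|\Psi({\bf z})\|_\infty\le C\eta$.

Let $\tilde t_{ni}$ be the entries of $\Sigma\KK\eins$. They are increasing. Using \eqref{gexact} with $v=t$, we see that the last one is $T$ and, by \eqref{rect}, that $\tilde t_{ni}=t_{ni}+O(H)$. In particular $\MM^{-1}\KK$ and $\MM\mT\KK$ are bounded, and $\Psi'$ is uniformly Lipschitz continuous near ${\bf z}$.

We claim that $\Psi'({\bf z})$ has a uniformly bounded inverse for small $H$. Otherwise there are grids with $H\to0$ and vectors $Z=(Z^Y,Z^P)$ with $\|Z\|_\infty=1$ and $\Psi'({\bf z})Z\to0$. By \eqref{rect},
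\[ Z^Y=\Sigma\KK\,G'({\bf z})Z+o(1),\qquad
 Z^P=\eins\,\nabla^2\CC(y(T))\,{\bf b}\T Z^Y-\Sigma\T\KK\,\Phi'({\bf z})Z+o(1).\]
Interpolate the main terms on the right linearly at the points $\tilde t_{ni}$. The resulting functions are uniformly bounded and uniformly Lipschitz continuous. A subsequence converges uniformly to a function of norm one. The sums are Riemann sums, and ${\bf b}$ is bounded, is supported in the last step and satisfies ${\bf b}\T\eins=1$. So the limit solves the linearized homogeneous problem in integral form. This contradicts isolatedness.

Consequently, $Z\mapsto Z-\Psi'({\bf z})^{-1}\Psi(Z)$ is a contraction of a ball of radius $O(\eta)$ around ${\bf z}$ into itself. Its fixed point satisfies \eqref{error} for $Y$ and $P$. The bound for $U$ follows from the Lipschitz continuity of $u(y,p)$.
\qed
\par
For $\beta=0$ the error is $O(H^r)$ on all grids \eqref{grid}. For $\beta\ge1$ the bound contains the boundary terms $h_0^{r_0}$ and $h_N^{r_0}$. By Remark~\ref{Rlower}, a loss of this kind cannot be avoided on uniform grids with diagonal weights. A mild grading removes it.
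\begin{corol}\label{Cgraded}
Under the assumptions of Theorem~\ref{Tconv}, let $\psi\in C^{\beta+1}[0,1]$ be positive and $n_0$ a sufficiently large fixed integer. Choose the inner stepsizes proportional to
\[ \psi(\xi_n)\,\xi_n(1-\xi_n),\qquad\xi_n=\frac{n+n_0}{N+2n_0},\quad1\le n<N.\]
Then the errors of state, adjoint and control are $O(N^{-r})$ in all stages.
\end{corol}
{\bf Proof:}
Put $m_n=n_0+\min\{n,N-n\}$. Then $h_n=O(m_n/N^2)$ and $\Delta^i\log h_n=O(m_n^{-i})$ for $1\le i\le\beta+1$. So the ratios satisfy \eqref{grid} for large $n_0$, and $\vartheta_n=O(1/m_n)$ for all $n$. Since $\nu\ge r$ implies $r_0\ge\beta$, we get
\[ h_n^{r_0}\vartheta_n^\beta\le CN^{-2r_0}m_n^{r_0-\beta}\le CN^{-r}.\qed\]
Table~\ref{Tex} lists strongly stable examples. For each of them, the triplet converges with order $r$ on the grids of Corollary~\ref{Cgraded}, and no extension preserves the order pair under a smoothness assumption $\gamma<\beta$.
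\begin{table}[ht]
\centerline{\begin{tabular}{|l|c|c|c|c|c|l|}\hline
 method&$s$&$(r,q)$&$\nu$&$\beta$&$r_0$&extension\\\hline
 BDF2&1&$(2,2)$&2&0&2&Theorem~\ref{Tmain}\\
 BDF3&1&$(3,3)$&3&1&2&Theorem~\ref{Tmain}\\
 BDF4&1&$(4,4)$&4&1&3&Theorem~\ref{Tmain}\\
 BDF5&1&$(5,5)$&5&2&3&Theorem~\ref{Tmain}\\
 BDF6&1&$(6,6)$&6&2&4&Theorem~\ref{Tmain}\\\hline
 four steps of BDF4&4&$(4,4)$&4&1&3&two-step, Theorem~\ref{Ttwo}\\
 six steps of BDF6&6&$(4,4)$&6&0&4&two-step, Theorem~\ref{Ttwo}\\
 six steps of BDF6&6&$(5,5)$&6&1&4&two-step, Theorem~\ref{Ttwo}\\\hline
\end{tabular}}
\caption{Necessary and sufficient grid smoothness $\beta$, and number $r_0$ of boundary stages.}\label{Tex}
\end{table}

\section{Summary}\label{Ssum}
For implicit Peer and multistep methods of the form \eqref{base}, the inequality $r+q\le\nu+2+2\lfloor\gamma\rfloor$ decides whether an extension can preserve both stage orders on grids of smoothness $\gamma$. If it fails, one small stepsize change destroys the order pair of every extension. If it holds, an extension with positive weights and stage systems of unchanged size can be constructed. For strongly stable methods, the resulting triplets converge with order $\min\{r,q\}$ to smooth isolated solutions, on graded smooth grids if $\beta\ge1$. The underlying balance law also gives the stage barrier \eqref{stage} and proves the conjecture of \cite{LS24}.

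Some questions remain open. We have not quantified the admissible ratio $\bar\sigma$ or the boundary factor $\ell$, and the constant in \eqref{error} is not shown to be independent of stiffness. For $s\ge7$ we have shown that the stage barrier is sharp for the order conditions, but not that strongly stable methods attain it.

\end{document}
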